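# Differentially Private Empirical Risk Minimization with Smooth Non-Convex Loss Functions: An Elementary View

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Wang and Xu (2019) on Differentially Private Empirical Risk Minimization (DP-ERM) with a smooth non-convex loss and a non-smooth regularizer. The result says that noisy proximal descent is private and finds a point with small projected gradient, at a rate governed by the dimension or by the Gaussian width of the constraint set. Existing routes to it use privacy accounting and Gaussian concentration, and we remove both. Privacy follows from one quadratic identity, which gives a pointwise inequality between three densities. The noise estimate follows from the triangle inequality, applied to the sum and difference of two Gaussian vectors. All constants are explicit. We also show that the published range of privacy parameters needs a correction.

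## Introduction

Models are often trained on records that must remain confidential, and differential privacy (Dwork et al. 2006) is the standard way to formalize this requirement. We consider it for the following problem.

**Definition 1 (DP-ERM).** Let $D=(z_1,\dots,z_n)$ be a dataset, $\mathcal C\subseteq\mathbb R^p$ a closed convex set, $f$ a loss and $r$ a convex regularizer. The task is to approximately minimize
$$F^r(x)=F(x)+r(x),\qquad F(x)=\frac1n\sum_{i=1}^n f(x,z_i),$$
over $\mathcal C$ by a differentially private algorithm.

For non-convex $f$, one asks for an approximately stationary point. Wang and Xu (2019) show that noisy proximal gradient descent is $(\epsilon,\delta)$-private and has expected projected gradient $O\big((p\ln\frac1\delta)^{1/4}/\sqrt{n\epsilon}\big)$. They also show that mirror descent trades the dimension for the Gaussian width of $\mathcal C$. We call this guarantee, their Theorems 1, 2 and 5, the main theorem.

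A proof has three tasks: 1) establish privacy for $T$ adaptively chosen noisy gradients, 2) prove a descent inequality, and 3) bound the second moment of the noise in a dual norm. The second task already has a proof of a few lines. The other two are normally delegated to general theorems, as **Table 1** shows.

| Proof | Privacy | Second moment of the noise |
|---|---|---|
| (Wang and Xu 2019) | Moments accountant | Lemma derived from Gaussian concentration |
| Shortest combination of earlier arguments known to us | Gaussian Rényi divergence, adaptive composition, conversion to $(\epsilon,\delta)$ | Gaussian concentration or Poincaré inequality |
| This paper | One quadratic identity | Triangle inequality, independence of $X+Y$ and $X-Y$ |

Table 1: Tools used besides the descent inequality. The first row lists those named in the main text of that paper, whose supplement we have not seen.

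Our contributions are as follows.

1. We prove privacy by comparing the runs on two neighboring datasets with a third, fictitious run on an extrapolated loss. The three densities satisfy $P\le\max\{e^\epsilon P',\delta P''\}$ everywhere, and integrating finishes the proof. No divergence, composition theorem or tail bound is needed.
2. In high dimension, we obtain the Gaussian width estimate in three lines, without concentration of measure.

The Frank-Wolfe bound (their Theorem 4) takes little extra work, so we include it. Two of the published statements fail in extreme parameter ranges, and Remarks 1 and 2 give the corrections with counterexamples. We do not treat their results on population risk and polytopes. The theorems are proved in full in the supplemental section at the end.

## Related Work

Gradient perturbation for non-convex DP-ERM was analyzed in (Zhang et al. 2017; Wang, Ye, and Xu 2017). Faster rates are now known for other algorithms (Arora et al. 2023). Here we discuss only the work closest to each of the three tasks.

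The first is privacy. Standard proofs use the moments accountant (Abadi et al. 2016), Rényi divergence (Bun and Steinke 2016; Mironov 2017), or trade-off functions (Dong, Roth, and Su 2022). Ours is closest to the Rényi argument. The extrapolated mean appears when the square is completed in Lemma 2.4 of Bun and Steinke. Bounding a geometric mean by a maximum appears, for probabilities of events, in Proposition 3 of Mironov. We apply both ideas directly to the density of the whole run, in the spirit of a Girsanov change of measure, and this makes the intermediate lemmas unnecessary.

The second is descent. Ghadimi, Lan, and Zhang (2016) use optimality conditions and the Lipschitz continuity of the proximal map. Fatkhullin and He (2024) control a stronger stationarity measure through a Moreau envelope. The shortest argument we know is that of Xu, Jin, and Yang (2019, equations (9)–(12)). Our Lemma 1 is their argument written for a general norm, and we claim no novelty for it.

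The third is the noise. Talwar, Thakurta, and Zhang (2014) bound its second moment by integrating the Gaussian concentration inequality. Our Lemma 2 is a known inequality of Khinchin–Kahane type (see Latała and Oleszkiewicz 1994). We derive it from the rotation that Fernique (1970) used for tail bounds. This derivation may be folklore.

## Preliminaries

Two datasets are neighbors if they differ in one record.

**Definition 2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

**Assumption 1.** For every dataset, $F$ is differentiable and $\nabla F$ is $L$-Lipschitz on $\mathcal C$. Every $f(\cdot,z)$ is $G$-Lipschitz on $\mathcal C$. Both conditions refer to the $\ell_2$ norm.

We may assume that $\mathcal C$ has non-empty interior. Otherwise we work in its affine hull, since the three algorithms below ignore gradient components orthogonal to it.

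Integrating $\nabla F$ along a segment gives
$$F(u)-F(x)\le\langle\nabla F(x),u-x\rangle+\tfrac L2\|u-x\|_2^2.\tag{1}$$
If $F$ and $F'$ are the empirical losses of neighboring datasets, then $F-F'$ is $2G/n$-Lipschitz. Hence, in the interior of $\mathcal C$ and by continuity on all of $\mathcal C$,
$$\|\nabla F(x)-\nabla F'(x)\|_2\le 2G/n.\tag{2}$$

**Definition 3 (Noisy Gradient Method).** Such a method starts at a data-independent point $x_1\in\mathcal C$. For $k=1,\dots,T$, it draws fresh noise $\xi_k\sim\mathcal N(0,\sigma^2I_p)$ and forms
$$y_k=\nabla F(x_k)+\xi_k.$$
It then computes $x_{k+1}\in\mathcal C$ from $(x_k,y_k)$ by a data-independent measurable rule. It returns $x_R$, where $R$ is independent and uniform on $\{1,\dots,T\}$.

Throughout, $\epsilon>0$, $0<\delta<1$ and $\ell=\ln(1/\delta)$. We write $\Delta=F^r(x_1)-\inf_{\mathcal C}F^r$. As is implicit in (Wang and Xu 2019), the utility bounds take $\Delta$ finite, and $O(\cdot)$ hides $L$, $G$, $\Delta$ and the constant $c$ in (4). Their prescriptions $T=O(\cdot)$ fix the order of $T$, so we write them with $\Theta$.

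## Low Dimension Case

> **Algorithm 1** DP-PGD (Wang and Xu 2019). The noisy gradient method with update
> $$x_{k+1}=\arg\min_{u\in\mathcal C}\Big\{\langle y_k,u\rangle+\frac1{2\gamma}\|u-x_k\|_2^2+r(u)\Big\}.$$

As in that paper, utility is measured by the projected gradient $g_k=(x_k-x_{k+1})/\gamma$.

**Theorem 1.** Under Assumption 1, every noisy gradient method is $(\epsilon,\delta)$-differentially private provided that
$$\sigma^2\ge\frac{4G^2T(\epsilon+2\ell)}{n^2\epsilon^2}.\tag{3}$$
In particular, for any $K>0$ and all $\epsilon\le K\ln(1/\delta)$, it suffices to take $c=4K+8$ in
$$\sigma^2=c\,\frac{G^2T\ln(1/\delta)}{n^2\epsilon^2}.\tag{4}$$

**Theorem 2.** Under Assumption 1, Algorithm 1 with $\gamma=\frac1{2L}$ satisfies
$$\mathbb E\|g_R\|_2^2\le16\Big(\frac{L\Delta}T+p\sigma^2\Big).$$
With $\sigma^2$ as in (4) and $T=\Theta\big(n\epsilon/\sqrt{p\ell}\big)$, this gives
$$\mathbb E\|g_R\|_2=O\left(\frac{\sqrt[4]{p\ln(1/\delta)}}{\sqrt{n\epsilon}}\right).$$

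**Remark 1.** Wang and Xu state privacy under (4) for all $\epsilon<c_1T$. No absolute constants $c,c_1$ make this true: for $\delta\le1/4$, the condition $\epsilon=O(\ln(1/\delta))$ in Theorem 1 is necessary.

To see this, take $\mathcal C=\mathbb R$, $r=0$, $x_1=0$, $\gamma=1$, and $f(x,z)=-zx$ with $z\in\{0,1\}$. Let $T$ be any multiple of $4$. The iterate $x_k$ is Gaussian with variance $(k-1)\sigma^2$. Its mean is $(k-1)/n$ on $D=(1,0,\dots,0)$ and $0$ on $D'=(0,\dots,0)$. So the event $x_R\ge T/(4n)$ has probability at least $3/8$ on $D$, and at most $\exp(-\epsilon^2/(32c\ell))$ on $D'$. Privacy therefore forces $\epsilon^2/(32c\ell)\le\epsilon+\ln8$. This implies $\epsilon\le\max\{2,64c\}\,\ell$, however large $T$ is.

The noise level (3) is valid for every $\epsilon$, $\delta$ and $T$.

## High Dimension Case

In this section $\mathcal C$ is also bounded and $\mathcal C=-\mathcal C$.

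**Definition 4 (Minkowski Norm and Gaussian Width).** Let $\|\cdot\|_{\mathcal C}$ be the norm with unit ball $\mathcal C$, and let $\|v\|_{\mathcal C^*}=\max_{u\in\mathcal C}\langle u,v\rangle$ be its dual. The Gaussian width of $\mathcal C$ is $G_{\mathcal C}=\mathbb E\|b\|_{\mathcal C^*}$, where $b\sim\mathcal N(0,I_p)$.

We write $\|\mathcal C\|_2=\max_{u\in\mathcal C}\|u\|_2$ and $W=\sqrt{\|\mathcal C\|_2^2+G_{\mathcal C}^2}$.

### Utility in the Frank-Wolfe Gap

Here $r=0$, and utility is measured by $\mathcal G_k=\max_{v\in\mathcal C}\langle\nabla F(x_k),x_k-v\rangle$.

> **Algorithm 2** DP-FW-L2 (Wang and Xu 2019). The noisy gradient method with step size $\gamma\in(0,1]$, a fixed measurable tie-breaking rule, and update
> $$v_k\in\arg\min_{v\in\mathcal C}\langle y_k,v\rangle,\qquad x_{k+1}=x_k+\gamma(v_k-x_k).$$

**Theorem 3.** Under Assumption 1, Algorithm 2 has the privacy guarantee of Theorem 1, and
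$$\mathbb E\,\mathcal G_R\le\frac\Delta{\gamma T}+2L\gamma\|\mathcal C\|_2^2+2\sigma G_{\mathcal C}.$$
With $\sigma^2$ as in (4), $T=\Theta\big(n\epsilon/(W\sqrt\ell)\big)$ and $\gamma=\Theta\big(1/(\|\mathcal C\|_2\sqrt T)\big)$, this gives
$$\mathbb E\,\mathcal G_R=O\left(\max\{1,\|\mathcal C\|_2\}\,\frac{\sqrt[4]{(\|\mathcal C\|_2^2+G_{\mathcal C}^2)\ln(1/\delta)}}{\sqrt{n\epsilon}}\right).$$

**Remark 2.** This is bound (6) of Wang and Xu when $\|\mathcal C\|_2=\Omega(1)$, and the entry in their Table 1 when $\|\mathcal C\|_2\le1$. Their bound (6) has the prefactor $\|\mathcal C\|_2$ alone, which fails as $\|\mathcal C\|_2\to0$.

Indeed, fix $\epsilon,\delta$ and take $\mathcal C=[-1/n,1/n]$, $f(x,z)=x$ and $x_1=0$. Then $T=\Theta(n^2)$ and $\sigma=\Theta(1)$, so $v_k=1/n$ with a probability $q<1/2$ that is bounded away from zero. Since $\mathcal G_k=x_k+1/n$, we get $\mathbb E\,\mathcal G_R\ge2q/n$. The smaller prefactor would give $O(1/n^2)$.

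### Utility in the Projected Gradient

**Definition 5 (Bregman Divergence).** Let $w$ be continuously differentiable on $\mathcal C$, with $\langle\nabla w(u)-\nabla w(x),u-x\rangle\ge\|u-x\|_{\mathcal C}^2$. Its Bregman divergence is $V(u,x)=w(u)-w(x)-\langle\nabla w(x),u-x\rangle$.

Integrating along a segment gives $V(u,x)\ge\frac12\|u-x\|_{\mathcal C}^2$.

> **Algorithm 3** DP-PMD (Wang and Xu 2019). The noisy gradient method with update
> $$x_{k+1}=\arg\min_{u\in\mathcal C}\Big\{\langle y_k,u\rangle+\frac1\gamma V(u,x_k)+r(u)\Big\}.\tag{5}$$

Again $g_k=(x_k-x_{k+1})/\gamma$.

**Theorem 4.** Under Assumption 1, Algorithm 3 has the privacy guarantee of Theorem 1. For $\gamma=1/(2L\|\mathcal C\|_2^2)$ it satisfies
$$\mathbb E\|g_R\|_2^2\le16\|\mathcal C\|_2^2\Big(\frac{L\|\mathcal C\|_2^2\Delta}T+2\sigma^2G_{\mathcal C}^2\Big).$$
With $\sigma^2$ as in (4) and $T=\Theta\big(n\epsilon\|\mathcal C\|_2/(W\sqrt\ell)\big)$, this gives
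$$\mathbb E\|g_R\|_2=O\left(\frac{\|\mathcal C\|_2^{3/2}\sqrt[4]{(\|\mathcal C\|_2^2+G_{\mathcal C}^2)\ln(1/\delta)}}{\sqrt{n\epsilon}}\right).$$

## Supplemental Material

### Proof of Theorem 1

Any sequence $y=(y_1,\dots,y_T)\in\mathbb R^{pT}$ determines the iterates without reference to the data, and $x_k$ depends only on $y_1,\dots,y_{k-1}$. For a differentiable function $H$, put
$$m_H(y)=\big(\nabla H(x_1),\dots,\nabla H(x_T)\big),\qquad P_H(y)=\frac{\exp\big(-\|y-m_H(y)\|_2^2/(2\sigma^2)\big)}{(2\pi\sigma^2)^{pT/2}}.$$
Then $P_H$ is the joint density of the noisy gradients when the method is run on $H$, because it is the product of their conditional densities. In particular, $\int P_H=1$.

Let $F,F'$ come from neighbors $D,D'$, and set
$$\lambda=2\ell/\epsilon,\qquad H=F+\lambda(F-F').$$
Fix $y$, and let $u=y-m_F(y)$ and $d=m_F(y)-m_{F'}(y)$. Then $y-m_{F'}(y)=u+d$ and $y-m_H(y)=u-\lambda d$. Expanding the squares gives
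$$\lambda\|u+d\|_2^2+\|u-\lambda d\|_2^2-(1+\lambda)\|u\|_2^2=\lambda(1+\lambda)\|d\|_2^2.$$
By (2) and (3), the right side is at most
$$\frac{2\ell(\epsilon+2\ell)}{\epsilon^2}\cdot\frac{4G^2T}{n^2}\le2\sigma^2\ell.$$
Divide by $2\sigma^2$ and exponentiate. Since $e^\ell=e^{\lambda\epsilon}\delta$,
$$P_F^{1+\lambda}\le e^{\ell}P_{F'}^\lambda P_H=(e^\epsilon P_{F'})^\lambda(\delta P_H).$$
Hence, at every $y$,
$$P_F\le\max\{e^\epsilon P_{F'},\,\delta P_H\}\le e^\epsilon P_{F'}+\delta P_H.$$
Multiply by $\frac1T\sum_{k=1}^T\mathbf 1[x_k\in S]$, a data-independent function of $y$ with values in $[0,1]$, and integrate. The result is $\Pr_D[x_R\in S]\le e^\epsilon\Pr_{D'}[x_R\in S]+\delta$. ∎

### Proofs of Theorems 2 and 4

**Lemma 1.** Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$ and with $\|\cdot\|_2\le\kappa\|\cdot\|$. Suppose that $V(x,x)=0$ and $V(u,x)\ge\frac12\|u-x\|^2$. Then update (5) with $\gamma=1/(2L\kappa^2)$ satisfies
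$$\mathbb E\|g_R\|^2\le16\Big(\frac{L\kappa^2\Delta}T+\mathbb E\|\xi_1\|_*^2\Big).$$

*Proof.* Comparing the minimizer in (5) with $u=x_k$ gives the first line below, and (1) gives the second:
$$\begin{aligned}
r(x_{k+1})-r(x_k)&\le\gamma\langle y_k,g_k\rangle-\tfrac\gamma2\|g_k\|^2,\\
F(x_{k+1})-F(x_k)&\le-\gamma\langle\nabla F(x_k),g_k\rangle+\tfrac\gamma4\|g_k\|^2.
\end{aligned}$$
Add them and use $\langle\xi_k,g_k\rangle\le2\|\xi_k\|_*^2+\frac18\|g_k\|^2$ to get
$$\|g_k\|^2\le\frac8\gamma\big(F^r(x_k)-F^r(x_{k+1})\big)+16\|\xi_k\|_*^2.$$
Average over $k$ and take expectations. ∎

**Lemma 2.** For any norm $N$ on $\mathbb R^p$ and any centered Gaussian vector $X$, we have $\mathbb E[N(X)^2]\le2(\mathbb E N(X))^2$.

*Proof.* Let $Y$ be an independent copy of $X$. The jointly Gaussian vectors $X+Y$ and $X-Y$ are uncorrelated, hence independent, and each is distributed as $\sqrt2X$. By the triangle inequality, each has norm at least $|N(X)-N(Y)|$. Therefore
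$$2(\mathbb EN(X))^2=\mathbb E\big[N(X+Y)N(X-Y)\big]\ge\mathbb E\big[(N(X)-N(Y))^2\big]=2\,\mathbb E[N(X)^2]-2(\mathbb EN(X))^2.\quad∎$$

*Proof of Theorem 2.* Apply Lemma 1 with the $\ell_2$ norm, $\kappa=1$ and $V(u,x)=\frac12\|u-x\|_2^2$. Since $\mathbb E\|\xi_1\|_2^2=p\sigma^2$, the first bound follows.

Put $\tau=n\epsilon/\sqrt{p\ell}$. By (4), $p\sigma^2=cG^2T/\tau^2$. So $T=\Theta(\tau)$ gives $(\mathbb E\|g_R\|_2)^2\le\mathbb E\|g_R\|_2^2=O(1/\tau)$, which is the second bound. ∎

*Proof of Theorem 4.* Privacy is Theorem 1. Apply Lemma 1 with the norm $\|\cdot\|_{\mathcal C}$ and $\kappa=\|\mathcal C\|_2$. Lemma 2 gives $\mathbb E\|\xi_1\|_{\mathcal C^*}^2\le2\sigma^2G_{\mathcal C}^2$. Since $\|g_R\|_2\le\kappa\|g_R\|_{\mathcal C}$, the first bound follows.

Put $\tau=n\epsilon\kappa/(W\sqrt\ell)$. By (4), $\sigma^2G_{\mathcal C}^2\le\sigma^2W^2=cG^2\kappa^2T/\tau^2$. So $T=\Theta(\tau)$ gives
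$$(\mathbb E\|g_R\|_2)^2\le\mathbb E\|g_R\|_2^2=O(\kappa^4/\tau)=O\big(\kappa^3W\sqrt\ell/(n\epsilon)\big),$$
which is the second bound. ∎

### Proof of Theorem 3

Privacy is Theorem 1. Let $v^*$ attain the maximum defining $\mathcal G_k$. Since $\langle y_k,v_k-v^*\rangle\le0$,
$$\langle\nabla F(x_k),v_k-x_k\rangle\le-\mathcal G_k+\langle\xi_k,v^*-v_k\rangle\le-\mathcal G_k+2\|\xi_k\|_{\mathcal C^*}.$$
Insert this in (1) and use $\|v_k-x_k\|_2\le2\|\mathcal C\|_2$ to get
$$\mathcal G_k\le\frac{F(x_k)-F(x_{k+1})}\gamma+2L\gamma\|\mathcal C\|_2^2+2\|\xi_k\|_{\mathcal C^*}.$$
Averaging over $k$ and taking expectations gives the first bound.

Put $\tau=n\epsilon/(W\sqrt\ell)$. For the stated $T$ and $\gamma$, the first two terms of that bound are $O(\|\mathcal C\|_2/\sqrt\tau)$. The third is at most $2\sigma W=2G\sqrt{cT}/\tau=O(1/\sqrt\tau)$. This gives the second bound. ∎
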